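# Copying Under Bounded Repetition: From Long Runs to Nested Repeats

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision transformers whose only positional signal is an eventually constant attention bias cannot copy a long run of one token. We ask how much depth they need once runs, and all other high powers, are excluded from the source. Under left-to-right rounded accumulation in a fixed floating-point format, copying every string of length at most $N$ with no $E$-th power takes depth $\Theta(E\log N/\log E)$, for all $4\le E\le N+1$ and with no restriction on width. With growing precision $p=o(\log N)$, a short exponent field and bounded $E$, the optimal depth is $(1+o(1))\log_2N/p$.

The lower bound already holds for the Fibonacci word, whose longest run has length two. No prompt makes a depth-$D$ model of any width produce its first $2^{p(D+1)+10}$ letters. The proof shows that on this word an order-preserving automaton with $Q$ states soon depends on only its last $O(Q)$ inputs. For the matching construction, we show that one rounded sum can simulate any such automaton with one addition per token. The choice of word is essential: at $\Theta(\log\log N)$ bits, Fibonacci prefixes need $\Theta(\log N/\log\log N)$ layers, while three suffice for Thue–Morse prefixes.

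## 1 Introduction

Copying with local positional information is understood at two extremes. If the source has no repeated $n$-gram, two layers suffice (Jelassi et al., 2024). If the source is a run $\sigma^L$, Guo et al. (2026) show that *eventually-constant bias-only* (ECB) transformers with $p$-bit arithmetic need depth $\Omega(L/2^p)$ at any width. Their argument feeds a softmax accumulator the same summand $2^p$ times in a row, until rounding freezes it.

Between these extremes lie sources with long repeats but few consecutive ones. Call a word *$E$-free* if it has no factor (contiguous subword) $y^E$ with $y$ nonempty. For example, the Fibonacci word
$$0100101001001010010100100101001001\cdots$$
is $4$-free. It has only $n+1$ distinct $n$-grams, so the guarantee for content hashing does not apply. It also contains no long periodic stretch on which to saturate an accumulator.

If saturation were the only obstruction, removing periodic stretches from the input would make these models reliable copiers. We therefore ask: *if no block occurs $E$ times in a row, how deep must an ECB transformer be to copy?*

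The depth must still grow, because repeats can be nested. A rounded sum can tell apart about $2^p$ occurrences of a word that earlier layers already recognize. It thereby recognizes a longer word, which may itself occur many times. We show that a transformer can climb this hierarchy at one level per layer, and that on suitable words it cannot climb faster.

### 1.1 Our Contributions

**The optimal depth under bounded repetition.** Theorem 3.2 gives upper and lower bounds of the same form in the horizon, the exponent and the precision. Taking $E=N+1$ shows that the linear bound of Guo et al. is tight at fixed precision. For $E\le2^p$, where saturation gives no growing bound, the depth is $\Omega(\log N/p)$.

**An obstruction without runs.** On the Fibonacci word, a shallow model emits a wrong token in the middle of the copy, whatever its prompt (Theorem 3.5). Supplying the length, memorizing the source, or first generating a chain of thought therefore does not help. The bound extends to periodic positional encodings (Corollary 3.6).

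**Copying by nested matching.** Any set of sources can be copied in depth two more than its nesting depth (Theorem 3.8). The model has size polynomial in $N$, $2^p$ and the number of sources. For the set of all $E$-free words this size bound is exponential in $N$; there the construction serves to show that no width-independent lower bound can be stronger.

## 2 Related Work

We use the task, model class and arithmetic of Guo et al. (2026). Besides their saturation bound, they give a two-layer copier with $O(\log\log N)$ bits that uses periodic value rotations. Wen et al. (2026) give a two-layer copier with RoPE. Both constructions use positional information that ECB models lack.

Li et al. (2024) observed that iterated rounded addition is an order-preserving automaton. Nowak et al. (2026) describe a head by a query-indexed family of accumulators, show that rounding can implement resets, and characterize the resulting languages as star-free. We use both viewpoints. The closest precursor of our memory lemma is Lemma 6.5 of Li et al. (2027), an ergodic argument showing that ordered cascades driven by a rotation have states that are functions of the phase. That conclusion is qualitative. A depth bound requires the number of letters on which a state depends, and the time until this dependence sets in. Henry et al. (2026) obtain width-independent length bounds in a weaker arithmetic model, whose automata have no nontrivial cycles.

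Several combinatorial tools are borrowed. Neighboring conjugates of a Christoffel word differ by one swap (Borel and Reutenauer, 2006). The duality between points and cuts of a chain is classical (see Higgins, 1995). Ordering histories colexicographically makes pattern matching monotone, as in Wheeler graphs (Gagie et al., 2017). Our Thue–Morse construction addresses positions by rankers (Weis and Immerman, 2009).

## 3 Theoretical Framework

This section states the results and explains the arguments. Appendix A contains the full proofs.

### 3.1 Horizon-Uniform Copying of Power-Free Sources

Let $\mathcal V$ be a fixed vocabulary with at least two letters. A model *copies* $s\in\mathcal V^*$ if greedy decoding from $\langle\mathrm{BoS}\rangle\,s\,\langle\mathrm{EoI}\rangle\langle\mathrm{Copy}\rangle$ produces $s\,\langle\mathrm{EoS}\rangle$.

**Finite precision.** Numbers are binary floats with $p=1+p_e+p_m$ bits (sign, exponent, mantissa), and $\mathsf{fl}$ is round-to-nearest-even. Put $K=2^p$. The constructions assume an *admissible* format, meaning $p_m\ge6$ and $2^{p_e-1}\ge2p_m+4$, with the usual exponent bias and gradual underflow. Both bf16 and float32 are admissible, and $p_e=O(\log p_m)$ is enough.

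**Definition 3.1 (ECB transformer, after Guo et al.).** The model is causal, with any width and any number of heads. Its embeddings, query/key/value maps, residual MLP updates and readout do not depend on position. A head has logits
$$e_{t,j}=\mathsf{fl}\big(\mathbf q_t^\top\mathbf k_j-b(t-j)\big),$$
where $b$ is constant on distances at least $K$, and $b=+\infty$ masks a key. The weights are $\mathsf{fl}(\exp(e_{t,j}-\max_i e_{t,i}))$. The denominator and each numerator coordinate are summed from left to right, rounding after every operation, and then divided.

This covers NoPE, recursive ALiBi and bounded-window Hard-ALiBi, the three cases in Corollary 3.5 of Guo et al. Let $D^*(N,E)$ be the least depth of such a model that copies every $E$-free source of length at most $N$.

**Theorem 3.2 (Optimal depth).** *Let $4\le E\le N+1$ and*
$$\Psi(k)=\Big\lceil\frac Ek\Big\rceil\Big\lceil\frac{\log N}{\log(E+k)}\Big\rceil .$$
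*In every admissible format,*
$$\tfrac1{106}\,\Psi(2^p)\le D^*(N,E)\le8\,\Psi(2^{p_m-6})+2, \tag{1}$$
$$\frac{\log_2N-10}{p}-1<D^*(N,E)\le3+\frac{\log N}{\log(1+2^{p_m-6}/E)}. \tag{2}$$
*In particular:*

- *In a fixed format, $D^*=\Theta(E\log N/\log E)$.*
- *If $E\le2^{p_m}$ and $p_e=O(p_m)$, then $D^*=\Theta(1+\log N/p)$.*
- *If $p=o(\log N)$ and $p_e+\log E=o(p)$, then $D^*=(1+o(1))\log_2N/p$.*

### 3.2 Lower Bound via Sturmian Sources

For $a\ge1$, let $s^{(a)}$ be the infinite fixed point of the substitution $0\mapsto0^a1$, $1\mapsto0$. The case $a=1$ is the Fibonacci word. Each $s^{(a)}$ is Sturmian, so it has exactly $n+1$ factors of each length $n$ (Lothaire, 2002, Chapter 2). It is $(a+3)$-free (Damanik and Lenz, 2002).

**Definition 3.3 (Monotone automaton).** A *monotone automaton* with $Q$ states and *look-back* $r$ assigns to each word of length $r$ a nondecreasing self-map of $\{1,\dots,Q\}$. A *trajectory* on a word satisfies $x_t=F_t(x_{t-1})$, where $F_t$ is the map assigned to the $r$ letters ending at position $t$.

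Let $\rho(r)$ be the largest $R\ge r$ such that every length-$r$ factor of $s^{(a)}$ is a suffix of at most $K$ length-$R$ factors. Counting factors gives
$$\rho(r)+1\le K(r+1). \tag{3}$$

**Lemma 3.4 (Short memory).** *Consider a trajectory on $s^{(a)}$ of a monotone automaton with $K$ states and look-back $r\ge1$, started in any state at a time $t_0\ge r$. For*
$$t\ge t_0+K(K+1)(a+1)^5(r+1),$$
*the state $x_t$ is a fixed function of the last $\rho(r)$ letters.*

**Theorem 3.5 (No prompt yields a long Sturmian prefix).** *For every ECB transformer of depth $D\ge1$ and every prompt, the greedy continuation differs from the Fibonacci word within its first $2^{10}K^{D+1}$ tokens. For every $a\ge1$, it differs from $s^{(a)}$ within its first $(a+K)^{13+16D/\lceil a/K\rceil}$ tokens.*

**Proof idea.** A periodic approximation of $s^{(a)}$ differs from one of its own shifts by a single swap per period. Compare a periodic trajectory with its shifted copy. Once the swap leaves the look-back window, monotonicity prevents their difference from changing sign. These differences can be arranged into $r+1$ telescoping sums, each smaller than $K$ in absolute value, so they vanish within $K(r+1)$ steps. Applying the same argument backward in time bounds the transient.

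The resulting window is the same for all accumulators in a layer, so width is irrelevant. After $D$ layers the prediction depends on $O(K^D)$ letters, which do not determine the next one.

**Corollary 3.6 (Periodic positions).** *Suppose that every position-wise map may also depend on the position modulo $\Pi$, and that $|\mathcal V|\ge4$. If a depth-$D$ model copies all $4$-free sources of length at most $N$, then $\Pi>N/2^{p(D+1)+10}$.*

At constant depth and $O(\log\log N)$ bits, the period product of the VO construction of Guo et al. must therefore be at least $N/\mathrm{polylog}\,N$, even on $4$-free sources.

**Scope.** The proof of Theorem 3.5 uses only that long-range information passes through registers with at most $K$ values, updated by nondecreasing maps chosen by the previous layer. It therefore also covers other monotone rounding rules, and rounded diagonal recurrent layers with nonnegative gates. It does not cover tree summation.

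### 3.3 Upper Bound via Nested Matching

**Definition 3.7 (Nesting depth).** For $k\ge1$ and a nonempty word $s$, let $\nu_k(s)$ be the largest $d$ for which there are nonempty words $z_1,\dots,z_d=s$ with each $z_i$ occurring more than $k$ times in $z_{i+1}$. Occurrences may overlap. The empty word has nesting depth $0$.

**Theorem 3.8 (One layer per level).** *In an admissible format, let $k=2^{p_m-6}$. Every set $\mathcal S$ of sources of length at most $N$ is copied by an ECB transformer of depth $2+\max_{s\in\mathcal S}\nu_k(s)$. Its MLPs are constant-depth ReLU networks, and its size is polynomial in $N$, $|\mathcal S|$ and $k$. At twice this depth, NoPE and Hard-ALiBi heads suffice.*

**Proof sketch.** Suppose earlier layers recognize every word that occurs more than $k$ times in a pattern. The current suffix then leaves at most $k$ unresolved alignments with the pattern, and a monotone automaton with $2k+1$ states tracks them.

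To run this automaton inside a softmax numerator, we use the change in float spacing at a power of two. Four additions merge two neighboring states or open a gap between them. A single transition may need many such operations. If we represent only the states that can survive a long stretch of input, however, their amortized cost is at most one addition per token.

Nesting depth is only an upper bound in general. Let $\theta_n$ be the parity of the binary digit sum of $n$. The Thue–Morse word $\theta_0\theta_1\cdots$ is power-free, self-similar and of linear factor complexity, like the Fibonacci word, but it is much easier to copy.

**Proposition 3.9 (Thue–Morse prefixes).** *There is a constant $C$ such that, in any admissible format with $p_m\ge\log_2\log_2N+C$, a three-layer ECB transformer of size $\mathrm{poly}(N,2^{p_m})$ copies all Thue–Morse prefixes of length at most $N$.*

## 4 Conclusion

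Excluding high powers reduces the depth of fixed-precision ECB copying from linear to logarithmic, and no further. On the Fibonacci word, each layer can extend the usable context by a factor of only about $2^p$, however wide it is.

We have not determined the depth for cube-free sources, or whether polynomial width attains the optimal depth on all $E$-free sources. When $p$ grows and $E\ge2^p$, the two sides of (1) differ by a factor $O(2^{p_e})$, which is $O(p)$ for the shortest admissible exponent field.

## Appendix A. Proofs for Section 3

**Proof dependencies.**

| Result | Route |
|---|---|
| Lower bound | Standard words (A.1, A.2) → periodic trajectories (A.3) → Lemma 3.4 → Theorem 3.5 |
| Construction | Rounded sums (A.4) → one layer (A.5) → pattern matching (A.6) → Theorem 3.8 |
| Optimal depth | Theorems 3.5 and 3.8, with the nesting bound (A.7) → Theorem 3.2 |

We use two classical facts (see Lothaire, 2002).

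- *Morse–Hedlund:* a bi-infinite word of least period $q$ has at least $n+1$ factors of each length $n<q$.
- *Fine–Wilf:* a word with periods $d,d'$ and length at least $d+d'$ has period $\gcd(d,d')$.

### Standard Words

Fix $a$, write $s=s^{(a)}$, and let $\mu$ be its substitution. Put $w_{-1}=1$, $w_j=\mu^j(0)$ for $j\ge0$, and $q_j=|w_j|$. Then $w_{j+1}=w_j^aw_{j-1}$. Hence consecutive $q_j$ are coprime, and $aq_j\le q_{j+1}\le(a+1)q_j$ for $j\ge0$. Since $s=\mu^j(s)$, the word $s$ is a concatenation of blocks $w_j$ and $w_{j-1}$. We write $w^{\mathbb Z}$ for the bi-infinite repetition of $w$.

**Fact A.1.** *Let $n\ge1$, and let $j\ge0$ be least with $q_j\ge n$.*

1. *The words $s$, $w_{j+3}^{\mathbb Z}$ and $w_{j+4}^{\mathbb Z}$ have the same factors of length at most $n$.*
2. *Any $2(a+1)^6n$ consecutive letters of $s$ contain every length-$n$ factor of $s$.*
3. *For $i\ge1$, the word $w_i^{\mathbb Z}$ differs from its shift by $q_{i-1}$ at exactly two residues modulo $q_i$, and these are consecutive.*

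*Proof.* The words $s$, $w_2^{\mathbb Z}$ and $w_3^{\mathbb Z}$ all have exactly $00,01,10$ as their two-letter factors. Apply $\mu^{j+1}$. A factor of length at most $q_j$ lies inside the image of two consecutive letters, which proves (1).

The finite word $w_3$ contains $00$, $01$ and $10$, so $w_{j+4}$ contains every length-$n$ factor. Any $2q_{j+5}\le2(a+1)^6n$ consecutive letters contain a whole block $w_{j+5}$ or $w_{j+4}$. Both begin with $w_{j+4}$, which proves (2).

By induction, $w_{i-1}w_{i-2}$ and $w_{i-2}w_{i-1}$ differ exactly in their last two letters. So do $w_i=w_{i-1}^aw_{i-2}$ and its rotation $w_{i-1}^{a-1}w_{i-2}w_{i-1}$. This proves (3). ∎

For large $a$, the bound (3) can be improved.

**Lemma A.2.** *If $j\ge0$ and $r+Kq_j\le aq_j$, then $\rho(r)\le r+(K-1)q_j$.*

*Proof.* Let $y$ be a longest factor of $s$ with period $q_j$. It exists because $s$ is power-free, and $|y|\ge aq_j$. Take an occurrence of $y$ far from the start of $s$. By maximality, the letter $\sigma$ before it differs from $y_{q_j}$.

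The length-$r$ prefix of $y$ occurs in $y$ at offsets $iq_j$ for $0\le i\le K$. For $i<i'$, look $iq_j+1$ places before the starts of occurrences $i$ and $i'$. The letters there are $\sigma$ and $y_{q_j}$, respectively. This prefix thus has $K+1$ distinct left extensions of every length at least $r+(K-1)q_j+1$. ∎

### ECB Lower Bound

**Lemma A.3 (Periodic trajectories are local).** *Let $c$ be $w_i^{\mathbb Z}$ or its reversal, with $q=q_i\ge3$. Let $x$ be a $q$-periodic trajectory on $c$ of a monotone automaton with $Q$ states and look-back $1\le r<q$. There is $R\ge r$ such that:*

- *$x_t$ is a function of the last $R$ letters;*
- *every length-$r$ factor of $c$ is a suffix of at most $Q$ length-$R$ factors;*
- *$R+1\le Q(r+1)$.*

*Proof.* By Fact A.1(3), after shifting the origin there is $d$ coprime to $q$ such that
$$c_t\ne c_{t-d}\iff t\equiv0\text{ or }1\pmod q .$$
This set of positions has no smaller period, so $c$ has least period $q$.

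Arrange the residues modulo $q$ in a cycle with edges $e_t=\{t-d,t\}$ for $0\le t<q$. For $1\le n<q$, the length-$n$ windows ending at the two endpoints of $e_t$ differ exactly when $t\le n$. Deleting $e_0,\dots,e_n$ leaves $n+1$ paths, which we call *$n$-arcs*. The length-$n$ window is constant on each. By Morse–Hedlund, different $n$-arcs carry different windows.

Let $J_t=x_t-x_{t-d}$. For $r<t<q$ we have $F_t=F_{t-d}$. Hence $J_t$ is zero or has the sign of $J_{t-1}$, and it is zero if $J_{t-1}$ is. Among $J_{r+1},\dots,J_{q-1}$, the nonzero terms therefore form a possibly empty initial segment $J_{r+1},\dots,J_R$, and they all have the same sign.

It follows that $x$ is constant on each $R$-arc, which is the first claim. Along an $r$-arc, $x$ moves strictly in one direction each time we enter a new $R$-arc. So an $r$-arc contains at most $Q$ of the $R$-arcs. This gives the other two claims. ∎

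For a nondecreasing map $G$ on $\{1,\dots,K\}$ and a *cut* $\gamma\in\{0,\dots,K\}$, define $G^*(\gamma)=|\{x:G(x)\le\gamma\}|$. Then
$$G(x)\le\gamma\iff x\le G^*(\gamma).$$
Thus $G^*$ is nondecreasing and $(G\circ H)^*=H^*\circ G^*$. Call $\gamma$ *invariant* for $G$ if $G^*(\gamma)=\gamma$. The cuts $0$ and $K$ are always invariant. Any other cut is invariant exactly when $G(\gamma)\le\gamma<G(\gamma+1)$.

**Proof of Lemma 3.4.** Put $m=(K+1)(r+1)$, let $j$ be least with $q_j\ge m$, and set $u=w_{j+4}$ and $v=w_{j+3}$. Then $2m\le|v|\le|u|\le(a+1)^5m$, and $v$ is a prefix of $u$. By Fact A.1(1), the words $s$, $u^{\mathbb Z}$ and $v^{\mathbb Z}$ share their factors of length at most $m$.

Cut each of these three words into blocks $u$ and $v$, and call the $m$-th position of each block a *checkpoint*. All blocks begin with the same $2m$ letters, and $r\le m$. The transition from one checkpoint to the next therefore depends only on the block containing the first. Call these maps $G_u$ and $G_v$.

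*Step 1: $G_u$ and $G_v$ have the same fixed points.* A fixed point $f$ of $G_u$ gives a periodic trajectory on $u^{\mathbb Z}$. By Lemma A.3 its state is a function $\Phi$ of the last $R$ letters, with $r\le R<m$. Since short factors are shared with $s$, the second claim of that lemma gives $R\le\rho(r)$.

The assertion that $\Phi$ obeys the recurrence $x_t=F_t(x_{t-1})$ is a condition on factors of length $R+1\le m$. Hence $\Phi$ also defines trajectories on $v^{\mathbb Z}$ and, from time $R$ on, on $s$. Both equal $f$ at every checkpoint. In particular $G_v(f)=f$. The converse is symmetric.

*Step 2: $G_u$ and $G_v$ have the same invariant cuts.* An invariant cut $\gamma$ of $G_u$ gives a periodic solution of $\gamma_{t-1}=F_t^*(\gamma_t)$ on $u^{\mathbb Z}$ that equals $\gamma$ at checkpoints. Read backward, this is a trajectory of a monotone automaton with $K+1$ states and look-back $r$. By Lemma A.3, $\gamma_t$ is a function of the letters at positions $t-r+2,\dots,t-r+1+R'$, where $r\le R'<m$.

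As in Step 1, this local rule also solves the recurrence on $v^{\mathbb Z}$. At a checkpoint it reads only within the first $2m$ letters of the block, so its value is $\gamma$. Hence $G_v^*(\gamma)=\gamma$. Again the converse is symmetric.

*Step 3: every trajectory reaches a common fixed point.* Let $I$ be the interval of states between two consecutive invariant cuts, and let $G\in\{G_u,G_v\}$. Then $G(I)\subseteq I$. Let $f$ be the least state of $I$ with $G(f)\le f$. States of $I$ below $f$ move strictly up, and monotonicity gives $G(f)=f$.

If $f\le x<\max I$ and $G(x)\le x$, then $G(x+1)\le x$, because the cut $x$ is not invariant. By induction, states of $I$ above $f$ move strictly down. By monotonicity no state crosses $f$.

So $f$ is the only fixed point of $G$ in $I$, and by Step 1 it is the same for $G_u$ and $G_v$. Each block therefore moves any other state of $I$ strictly closer to $f$. Our trajectory meets a checkpoint within $|u|$ steps and is at a common fixed point after at most $K-1$ further blocks. From time $t_0+K|u|$ on, it coincides with a trajectory from Step 1. ∎

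**Proof of Theorem 3.5.** Let overflow clamp to the extreme finite floats, and order $-0$ just below $+0$. This changes no execution with finite intermediates. It makes $S\mapsto\mathsf{fl}(S+\xi)$ nondecreasing on a chain of at most $K$ values, which we pad to exactly $K$.

Feed the model the prompt followed by $s$, and let $h_t^{(\ell)}$ be the layer-$\ell$ state at the letter $s_t$. Define $r_0=\tau_0=1$ and
$$r_{\ell+1}=\rho(r_\ell)+K,\qquad \tau_{\ell+1}=\tau_\ell+K+K(K+1)(a+1)^5(r_\ell+1).$$
By (3), $\tau_\ell\ge r_\ell$. We claim that for $t\ge\tau_\ell$, the state $h_t^{(\ell)}$ is a fixed function of the last $r_\ell$ letters. This is clear for $\ell=0$.

Assume the claim for $\ell$, and consider a head in layer $\ell+1$ with eventual bias $b_\infty$. If $b_\infty=+\infty$, the head reads only the last $K$ states. Otherwise, scan the context with the following registers, using the bias $b_\infty$ at every key:

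- for each possible query vector, the running maximum of the logits;
- for each possible query vector and each candidate maximum $e^*$, the running denominator and each running numerator coordinate, with weight zero for logits above $e^*$.

A query at $t$ finds its true maximum from a register at time $t-K$ and the last $K$ states. It can then select the corresponding partial sums and finish the accumulation. So $h_t^{(\ell+1)}$ is a function of $h^{(\ell)}_{t-K+1},\dots,h^{(\ell)}_t$ and the registers of all heads at time $t-K$.

After time $\tau_\ell$, each register is a trajectory of a monotone automaton with $K$ states and look-back $r_\ell$. Applying Lemma 3.4 to each register proves the claim for $\ell+1$.

There are more factors of length $r_D+1$ than of length $r_D$, so some $y$ of length $r_D$ has both $y0$ and $y1$ as factors. By Fact A.1(2), both occur between positions $\tau_D$ and
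$$\lambda=\tau_D+2(a+1)^6(r_D+1).$$
The model predicts the same token after these two occurrences of $y$. Its greedy continuation therefore cannot begin with $s_1\cdots s_\lambda$.

It remains to bound $\lambda$. By (3), $r_{\ell+1}+1\le K(r_\ell+1)+K$, so $r_\ell+3\le4K^\ell$ by induction. For $a=1$,
$$\lambda\le\sum_{\ell<D}200K^{\ell+2}+512K^D\le2^{10}K^{D+1}.$$

For general $a$, the $r_\ell$ strictly increase, so $\sum_{\ell<D}(r_\ell+1)\le r_D^2$. Hence
$$\lambda\le2K^2(a+1)^5r_D^2+4(a+1)^6r_D\le(a+K)^9r_D^2 .$$
It suffices to show that $r_D\le(a+K)^{2+8D/\lceil a/K\rceil}$. For $a<4K$ this follows from $r_D\le4K^D$.

For $a\ge4K$, put $n=\lfloor a/(4K)\rfloor\ge\lceil a/K\rceil/8$. If $r_{jn}\le q_j$, repeated use of Lemma A.2 gives $r_{jn+i}\le(1+2Ki)q_j$ for $i\le n$. Thus $r_{(j+1)n}\le aq_j\le q_{j+1}$. Since $r_0=q_0$, we get $r_D\le q_{\lceil D/n\rceil}\le(a+1)^{1+D/n}$, as required. ∎

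**Proof of Corollary 3.6.** Let $s$ be the Fibonacci word, and let $z$ be a cube-free word of length $\Pi-1$ on two further letters, such as a Thue–Morse prefix. The word $s_1z\,s_2z\cdots$ is $4$-free. Indeed, a factor $y^4$ must contain a letter of $s$, which forces $\Pi$ to divide $|y|$. Erasing the other letters then leaves a fourth power in $s$.

Repeat the preceding proof with $h_t^{(\ell)}$ denoting the tuple of states on the block $s_tz$. Every block sees the same sequence of residues. A register's update across a block is a composition of nondecreasing maps, and keys $K$ blocks back are at distance at least $K$. The induction is therefore unchanged, and the model errs within $2^{10}K^{D+1}$ blocks. ∎

### Proofs for the Construction

Put $M=2^{p_m+1}$, $Q=M/32$ and $B=12Q$. Floats have spacing $1$ on $[M/2,M]$ and spacing $2$ on $[M,2M]$. Also $\mathsf{fl}(M+1)=M$.

**Lemma A.4 (One addition per transition).** *Let $x_t=F_t(x_{t-1})$ for arbitrary nondecreasing maps $F_t$ on $Q$ states. For $t\le0$, let $F_t$ be constant with value $x_0$. There are floats $v_t$, given by a fixed function of $F_{t-2B+1},\dots,F_t$, such that the sums*
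$$S_0=0,\qquad S_t=\mathsf{fl}(S_{t-1}+v_t)$$
*are integers in $[0,2M]$, and $x_t$ is a fixed function of $S_t$ and the same $2B$ maps.*

*Proof.* *Elementary operations.* Represent a rank $n\in\{0,\dots,Q-1\}$ by $S=2n$. For $0\le i<Q$, consider these operations, with merges restricted to $i\ge1$.

| Operation | Successive addends |
|---|---|
| merge: $n\mapsto n-\mathbf 1[n\ge i]$ | $M-2i,\ \ \tfrac34,\ \ \tfrac34,\ \ -(M-2i+2)$ |
| insertion: $n\mapsto n+\mathbf 1[n\ge i]$ | $M-2i+2,\ \ -\tfrac34,\ \ -\tfrac34,\ \ -(M-2i)$ |

The outer additions are exact, and the middle ones take place within $2Q+2$ of $M$. There, adding $\frac34$ increments a float below $M$ and fixes a float at least $M$. Subtracting $\frac34$ decrements a float at most $M$ and fixes a float above $M$. This verifies the table.

*Few operations are needed.* Let $I_t$ be the image of $F_t\circ\dots\circ F_{t-B+1}$. Then $x_t\in I_t$ and $F_t(I_{t-1})\subseteq I_t$. Call the elements of $I_t\setminus F_t(I_{t-1})$ *births*. On ranks, the map $F_t:I_{t-1}\to I_t$ consists of $|I_{t-1}|-|F_t(I_{t-1})|$ merges followed by one insertion per birth. Let $\Lambda_t$ be the resulting list of addends, chosen by a fixed rule from $F_{t-B},\dots,F_t$.

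At most $Q$ births occur in any time interval $(\tau,\tau+B]$. To see this, choose for each birth at time $t$ a trajectory that starts at time $t-B\le\tau$ and ends at that birth. Record its state at time $\tau$. Distinct births at the same time have distinct records. If births at times $t<t'$ had the same record, the later one would lie on a trajectory started at time $t-B\le t'-1-B$. It would then belong to $F_{t'}(I_{t'-1})$, a contradiction.

The number of merges in the interval equals $|I_\tau|-|I_{\tau+B}|$ plus the number of births, so it is at most $2Q$. Any $B$ consecutive lists therefore contain at most $4\cdot3Q=B$ addends.

*Scheduling.* At time $t$, append $\Lambda_t$ to a first-in, first-out queue, then remove the first entry and call it $v_t$. If the queue is empty, set $v_t=0$. The remaining queue has length
$$\beta_t=\max\{0,\beta_{t-1}+|\Lambda_t|-1\}=\max_{n\ge0}\sum_{t-n<i\le t}(|\Lambda_i|-1).$$
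Any $B$ consecutive summands total at most zero, so the maximum is attained with $n<B$. The queue thus consists of the last $\beta_t$ entries of $\Lambda_{t-B+2}\cdots\Lambda_t$, and these lists determine $\beta_t$.

Both the queue and $v_t$ are therefore functions of $F_{t-2B+1},\dots,F_t$. Adding the queued entries to $S_t$, with rounding, yields twice the rank of $x_t$ in $I_t$. ∎

Now number the context from $1$. Let $y_t$ be bit vectors that include a one-hot code of the current token, with $y_t$ blank for $t\le0$. Say that a layer *holds* $y$ if its state at each position $t$ contains $y_{t-M+1},\dots,y_t$.

**Lemma A.5 (One layer runs many automata).** *The first layer can hold the tokens. Suppose a layer holds $y$, and consider any finite family of monotone automata on $y$ with $Q$ states and look-back $2$. Then the next layer can hold any sequence $y'$ for which $y'_t$ is a function of $y_t$ and their states at time $t$.*

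*Proof.* All heads have zero queries. Every head and MLP writes to fresh coordinates, so residual additions are exact. For now, let the MLPs be arbitrary position-wise functions.

*Reading recent positions.* Use Hard-ALiBi heads with windows $w=1,\dots,M$ and a bit as the value. Head $w$ returns $\mathsf{fl}(c/n)$, where $n=\min\{w,t\}$ and $c$ counts ones in the last $n$ positions. The $\langle\mathrm{BoS}\rangle$ bit reveals, for each $w$, whether $t\le w$, and hence reveals $n$.

Given $n$, the output determines $c$. Division is exact for $n=M$. For $n<M$, the quotients are more than $1/M$ apart and each rounding error is at most $1/(2M)$. Differences of counts then recover the bits at the last $M$ positions. This proves the first assertion. After a layer that holds $y$, the same heads recover $y_{t-2M+2},\dots,y_t$.

*Running an automaton.* Since $2B+1\le M$, the layer holding $y$ can also write the addend $v_t$ of Lemma A.4. In the next layer, use a head with value $v_t$, bias $U$ at distances below $M-1$, and bias $0$ elsewhere. Here $U$ is a float with $\mathsf{fl}(e^{-U})=0$, which exists in an admissible format.

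Put $t'=t-M+1$. If $t'\ge M$, the keys up to $t'$ have weight $1$ and the rest have weight $0$. The denominator is $M$, so the output is exactly $S_{t'}/M$. The MLP recovers $x_{t'}$ by Lemma A.4 and advances it to obtain $x_{t'},\dots,x_t$. If $t'<M$, the MLP sees all of $y_1,\dots,y_t$ and runs the automaton from the start. ∎

To use only NoPE and Hard-ALiBi, replace the last head by a NoPE head. It returns $S_t/M$ for $t\ge M$, and earlier positions already hold their whole history. This yields $y'_t$, and one extra layer reads its last $M$ values.

Pad every context on the left with infinitely many copies of a new letter $\#$. Call a word *frequent* in $X$ if it is empty or occurs more than $k$ times in $X$.

**Lemma A.6 (Monotone pattern matching).** *Let $X$ be a word of tokens, and let $\sigma$ be a token or $\#$. Let $g_t$ be the shortest suffix of the padded context at time $t$ that is not frequent in $X$. There is a monotone automaton on $(g_t)$, with $2k+1$ states and look-back $2$, whose state together with $g_t$ determines whether the padded context ends with $\sigma X$.*

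*Proof.* Order left-infinite words $\omega$ colexicographically, comparing from the last letter backward. For each prefix $z$ of $\sigma X$, let $c_z(\omega)$ be $0$, $1$ or $2$ according as the last $|z|$ letters of $\omega$ are less than, equal to or greater than $z$. Each $c_z$ is nondecreasing in $\omega$. The *profiles* $(c_z(\omega))_z$ therefore form a chain in the coordinatewise order.

Appending a letter $b$ acts on profiles by a nondecreasing map. Indeed, $c_{zb'}(\omega b)$ equals $c_z(\omega)$ if $b=b'$, and does not depend on $\omega$ otherwise.

Let $g$ be a word that is not frequent, and let $C_g$ be the chain of profiles of words ending with $g$. On $C_g$, the coordinate $c_z$ is constant unless $g$ is a proper suffix of $z$. Each such $z$ gives a distinct occurrence of $g$ in $X$, so at most $k$ coordinates vary. Each increases at most twice along the chain. Hence $|C_g|\le2k+1$.

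The state at time $t$ is the rank of the current profile in $C_{g_t}$. To update a state, take the profile of that rank in $C_{g_{t-1}}$, or the top profile if the rank is too large. Append the last letter of $g_t$. Return the number of profiles in $C_{g_t}$ that are at most the result, or $1$ if there are none. This map is nondecreasing and is correct on the true trajectory. Finally, the padded context ends with $\sigma X$ exactly when $c_{\sigma X}=1$. ∎

**Proof of Theorem 3.8.** Let $\mathcal X$ be the set of factors, including the empty word, of the words $s\langle\mathrm{EoI}\rangle\langle\mathrm{Copy}\rangle s$ with $s\in\mathcal S$. Let $y_t^{(\ell)}$ record which words $\sigma X$, with $X\in\mathcal X$ and $\nu_k(X)\le\ell$, are suffixes of the padded context. Thus $y^{(0)}$ is the token sequence.

If $\nu_k(X)=\ell+1$, every word frequent in $X$ lies in $\mathcal X$ and has nesting depth at most $\ell$. The word $g_t$ is the longest suffix consisting of one letter followed by a frequent word, so $y_t^{(\ell)}$ determines it. Since $2k+1\le Q$, Lemmas A.5 and A.6 show by induction that layer $\ell+1$ can hold $y^{(\ell)}$.

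During a correct copy of $s$, the context is $\langle\mathrm{BoS}\rangle X$ with $X=s\langle\mathrm{EoI}\rangle\langle\mathrm{Copy}\rangle s_1\cdots s_i$. A word occurring twice in $X$ contains no delimiter, so it is a factor of $s$. Hence $\nu_k(X)\le\nu_k(s)+1$. The last layer therefore identifies the whole context and looks up the next token.

It remains to implement the MLPs. The values they read are multiples of $M^{-2}$ in $[0,2]$. For two such floats $\xi,\xi_0$,
$$\mathbf 1[\xi\ge\xi_0]=\mathrm{ReLU}\big(1-M^2\,\mathrm{ReLU}(\xi_0-\xi)\big).$$
This identity survives rounding, and admissibility excludes overflow. The NOR of bits $b_i$ is $\mathrm{ReLU}(1-\sum_ib_i)$, which is also exact under rounding. These gates implement any lookup table in constant depth. Each table needs at most $|\mathcal S|(2N+3)$ entries, one per reachable prefix. Since $|\mathcal X|\le|\mathcal S|(2N+3)^2$, the total size is polynomial. ∎

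### Depth Bounds

**Lemma A.7 (Nesting in power-free words).** *If $s$ is $E$-free, $|s|\le N$ and $N\ge2$, then*
$$\nu_k(s)\le\min\Big\{8\Psi(k),\ 1+\frac{\log N}{\log(1+k/E)}\Big\}.$$

*Proof.* Take a chain $z_1,\dots,z_d=s$, and let $\pi_i$ be the least period of $z_i$. The $\pi_i$ are nondecreasing, and $|z_i|<E\pi_i$. Distinct occurrences of $z_i$ start at least $\pi_i$ apart, so
$$|z_{i+1}|\ge|z_i|+k\pi_i>(1+k/E)|z_i|. \tag{4}$$
This gives the second bound.

If $\pi_j>\pi_i$, then $\pi_j>|z_i|/2$. Otherwise Fine–Wilf, applied to $z_i$, shows that $\pi_i$ divides $\pi_j$. Since $z_i$ contains a full period of $z_j$, the word $z_j$ would then have period $\pi_i$.

Put $n=4\lceil E/k\rceil$. By (4), $|z_{i+n}|\ge nk\pi_i\ge2(E+k)\pi_i$. Likewise $|z_{i+2n}|\ge E\pi_{i+n}$, so $E$-freeness forces $\pi_{i+2n}>\pi_{i+n}$. Therefore
$$\pi_{i+2n}>|z_{i+n}|/2\ge(E+k)\pi_i .$$
All periods lie in $[1,N]$, so $d\le2n\lceil\log N/\log(E+k)\rceil=8\Psi(k)$. ∎

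**Proof of Theorem 3.2.** The upper bounds follow from Theorem 3.8 and Lemma A.7. For the lower bounds, suppose a depth-$D$ model copies all $E$-free sources of length at most $N$. Fibonacci prefixes are among them, so Theorem 3.5 gives $N<2^{10}K^{D+1}$. This is the lower bound in (2).

For (1), put $a=E-3$. The word $s^{(a)}$ is $E$-free, so Theorem 3.5 gives
$$\Big\lceil\frac{\log N}{\log(E+K)}\Big\rceil\le14+\frac{16D}{\lceil a/K\rceil}.$$
Since $\lceil E/K\rceil\le4\lceil a/K\rceil$, we obtain $\Psi(K)\le14\lceil E/K\rceil+64D$.

Lemma 3.3 of Guo et al. (2026), with all bias thresholds at most $K$, states that after a fixed prefix, all terminal runs of a given token of length at least $2DK$ yield the same logits. The source $0^{E-1}$ is $E$-free and has length at most $N$. Copying it requires different outputs after $E-2$ and $E-1$ zeros, so $E-2<2DK$. Hence $\lceil E/K\rceil\le3D$ and $\Psi(K)\le106D$.

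The first two asymptotic statements follow from (1), and the third from (2). ∎

**Proof of Proposition 3.9.** Let $A(n)=\sum_i(-1)^ib_i$, where $n=\sum_ib_i2^i$ in binary. Considering the parity of the number of trailing zeros of $n$ gives
$$A(n)-A(n-1)=\begin{cases}1&\text{if }\theta_n\ne\theta_{n-1},\\-2&\text{if }\theta_n=\theta_{n-1}.\end{cases}$$
A clamped counter with $O(\log N)$ states, reset on the first letter of each segment, therefore computes $A$ at each letter's offset in its segment. This counter is monotone. By Lemma A.5, layer 2 can hold its values, together with a flag recording whether $\langle\mathrm{Copy}\rangle$ has appeared.

On an aligned dyadic block of length $2^j$, the spread $\max A-\min A$ equals $j$. On two adjacent such blocks it is at most $j+2$, because $A(2^jb+r)=(-1)^jA(b)+A(r)$ for $r<2^j$. An interval of $n$ nonnegative integers contains an aligned block longer than $n/4$, and is covered by two adjacent blocks of a common length less than $2n$. Its spread thus lies strictly between $\log_2n-2$ and $\log_2n+3$.

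Suppose we are at offset $i\ge-1$ and wish to reach $i'>i$. Let $i''$ be the last offset in $(i,i']$ at which $A$ takes a value not seen earlier in that interval. The intervals $(i,i'']$ and $(i,i']$ have equal spread, so $i''-i>(i'-i)/32$. The instruction "go to the next offset with value $A(i'')$" takes us to $i''$. Iterating, every offset below $N$ is reached from $-1$ by $O(\log N)$ instructions.

An automaton counting the completed instructions of one such list is monotone, since each transition increases the state by $0$ or $1$. It is in its final state exactly when the target offset has been reached. In layer 3, run one such automaton for each offset and each of the two segments. Their states reveal the source length and the number of letters copied, which determine the next token. For a large enough constant $C$, all these automata have at most $Q=2^{p_m-4}$ states. The MLPs are implemented as in Theorem 3.8. ∎
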